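# Bias correction of arbitrary order for local linear regression with gamma and beta kernels: skewing with $N$ fits at interior points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funke and Hirukawa (2021) showed that a convex combination of three local linear fits with gamma or beta kernels has bias $O(b^2)$, where $b$ is the smoothing parameter. We show that a convex combination of $N$ fits has conditional bias $O_p(b^{N+1/2})$ at interior points when the regression curve has $2N+1$ continuous derivatives. The order of the variance is unchanged. The estimator uses at most two smoothing parameters, and its weights and shifts are computed from the regressors. The design density need only be continuous and positive at the point of interest. The number of fits is sharp: at a fixed interior point, convex combinations of $N$ fits with parameters not depending on the responses can attain the optimal rate over a Hölder ball of order $r$ if and only if $r\le 2N+1$.

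*JEL classification:* C13, C14

*Keywords:* Beta kernel; Bias correction; Gamma kernel; Gaussian quadrature; Local linear regression; Skewing

## 1. Introduction

This paper determines how far the skewing method can reduce the bias of local linear ("LL") regression with gamma and beta kernels. The method is due to Choi and Hall (1998). It fits weighted least squares lines around a few centres near the design point $x$, evaluates each line at $x$, and takes a convex combination of the values. We call each of these values a *fit*.

The beta and gamma kernels of Chen (1999, 2000) are designed for regressors supported on $[0,1]$ and $\mathbb R_+$, such as proportions and incomes. Chen (2002) showed that the corresponding LL estimators have bias $O(b)$ and variance $O(n^{-1}b^{-1/2})$ in the interior. The effective bandwidth $h$ is of order $b^{1/2}$ there.

For symmetric kernels, Choi and Hall (1998) obtained bias $O(h^3)$ from one shifted fit and $O(h^4)$ from two or three. He and Huang (2009) averaged a continuum of fits and also obtained $O(h^4)$. Nishida (2017) used the remaining freedom in the weights to stabilize the variance. Funke and Hirukawa (2021), hereafter FH, brought skewing to gamma and beta kernels and obtained bias $O(b^2)$ and the rate $n^{-4/9}$. They assume that the fourth derivative of the regression curve $m$ and the second derivative of the design density $f$ are Hölder continuous of order $\varsigma\in(0,1]$, and that $nb^3\to\infty$. To our knowledge, no convex combination of LL fits has been shown to go beyond fourth order in $h$.

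We make two changes. One fit receives a larger smoothing parameter than the others, and the weights and shifts are calibrated to the observed regressors. For an i.i.d. sample with $EY^2<\infty$, at a fixed interior point where $f$ and the error variance are continuous and $f$ is positive, Theorems 1 and 2 give the following conditional biases and rates.

| Estimator | Fits | Smoothness of $m$ | Bias | Rate |
|---|---|---|---|---|
| FH | 2 or 3 | $4+\varsigma$ | $b^2$ | $n^{-4/9}$ |
| This paper | 2 | $4+\varsigma$ | $b^{2+\varsigma/2}$ | $n^{-(4+\varsigma)/(9+2\varsigma)}$ |
| This paper | 3 | $7$ | $b^{7/2}$ | $n^{-7/15}$ |
| This paper | $N$ | $2N+1$ | $b^{N+1/2}$ | $n^{-(2N+1)/(4N+3)}$ |

Theorem 3 shows that $N$ fits cannot be rate-optimal beyond smoothness $2N+1$, however their convex weights, centres and smoothing parameters are chosen from the regressors. Proposition 1 explains why both changes are needed when the standardized shifts and scales are bounded.

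The same rates are available from local polynomials (Ruppert and Wand, 1994). Other routes to a small bias include bandwidth extrapolation with signed weights (Cheng et al., 2018) and data sharpening (Choi et al., 2000), whose iterated form reaches arbitrary order (see Chang and Braun, 2026, and the references there). Our contribution is to reach every order by convex averaging of straight lines, and to find the exact number of lines required. Theorem 4 adds that convexity need not cost efficiency. With enough fits, skewing matches the leading interior bias of Epanechnikov local polynomials of any odd degree at least three, with a variance constant arbitrarily close to theirs. It can then strictly improve on the gamma and beta local cubic estimators.

Section 2 defines the estimator and states the results, and Section 3 concludes. Proofs are in the Appendix.

Throughout, $\phi_s$ is the $N(0,s^2)$ density, $Z$ is standard normal, and $\mu_p(g)=\int u^pg(u)\,du$. "Bias" and "Var" are conditional on $\mathbf X=(X_1,\dots,X_n)$, and "w.p.a.1" means with probability approaching one. The letters $c$ and $C$ denote positive constants.

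## 2. Estimators and Their Large-Sample Properties

### 2.1. The Estimator

Let $m(u)=E(Y\mid X=u)$ and $\sigma^2(u)=\operatorname{Var}(Y\mid X=u)$, and let $X$ take values in $\mathcal S$. We treat the two kernels together:

$$
\begin{aligned}
\text{gamma:}&\quad \mathcal S=\mathbb R_+, && V(x)=x, && K_{y,b}(u)\propto u^{y/b}e^{-u/b};\\
\text{beta:}&\quad \mathcal S=[0,1], && V(x)=x(1-x), && K_{y,b}(u)\propto u^{y/b}(1-u)^{(1-y)/b}.
\end{aligned}
$$

The fit $\hat m(x\mid y,b)$ with centre $y\in\mathcal S$ is the value at $x$ of the line that minimizes $\sum_i(Y_i-\alpha-\beta X_i)^2K_{y,b}(X_i)$. Put

$$h=\{bV(x)\}^{1/2},\qquad U_i=(X_i-x)/h .$$

Given scales $s_1,\dots,s_N>0$ and a vector $\theta=(w_1,\dots,w_N,\ell_1,\dots,\ell_N)$ of weights and shifts, define

$$\tilde m_\theta(x)=\sum_{k=1}^N w_k\,\hat m(x\mid x+\ell_kh,\ s_k^2b).\tag{1}$$

FH take all $s_k=1$, with nonrandom weights and shifts.

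Let $\hat P_p(\ell,s)$ be the value of $\hat m(x\mid x+\ell h,s^2b)$ when each $Y_i$ is replaced by $U_i^p$. Then $\hat P_0=1$ and $\hat P_1=0$. Hence, for $q\ge3$, the estimator (1) reproduces all polynomials of degree less than $q$ exactly when $\hat F(\theta)=0$, where

$$\hat F(\theta)=\Big(\sum_kw_k-1,\ \sum_kw_k\hat P_2(\ell_k,s_k),\ \dots,\ \sum_kw_k\hat P_{q-1}(\ell_k,s_k)\Big)^{\!\top}.$$

Lemma A.1 shows that a single fit has the limiting equivalent kernel

$$\kappa_{\ell,s}(u)=\phi_s(u-\ell)\{1-\ell(u-\ell)/s^2\},$$

and that $\hat P_p$ converges to $P_p(\ell,s)=\mu_p(\kappa_{\ell,s})$. Write $T=\ell+sZ$. Gaussian integration by parts gives $P_p=ET^p-p\ell ET^{p-1}$ and $ET^p=\ell ET^{p-1}+(p-1)s^2ET^{p-2}$. Therefore

$$P_p(\ell,s)=(p-1)\,E\{(s^2-\ell T)T^{p-2}\},\qquad p\ge2.\tag{2}$$

This is a homogeneous polynomial of degree $p$ in $(\ell,s)$. In particular,

$$P_2=s^2-\ell^2,\quad P_3=-2\ell^3,\quad P_4=3(s^4-2\ell^2s^2-\ell^4),\quad P_5=-4\ell^3(\ell^2+5s^2).$$

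Let $F$ be defined like $\hat F$, with $P_p$ in place of $\hat P_p$.

**Definition.** A *regular rule of order $q$* consists of positive scales and a vector $\theta^\circ$ with positive weights, such that $F(\theta^\circ)=0$ and $J=\partial F(\theta^\circ)/\partial\theta^\top$ has rank $q-1$. Its kernel is $\kappa=\sum_kw_k^\circ\kappa_{\ell_k^\circ,s_k}$.

A rule is a list of numbers that does not depend on $n$, $b$, $x$, $f$ or $m$. To calibrate it, put $J^+=J^\top(JJ^\top)^{-1}$ and iterate

$$\theta^{(0)}=\theta^\circ,\qquad \theta^{(t+1)}=\theta^{(t)}-J^+\hat F(\theta^{(t)}).\tag{3}$$

Suppose that the iterates are well defined and converge to a vector $\hat\theta$ with positive weights and with centres in the interior of $\mathcal S$. We then set $\tilde m(x)=\tilde m_{\hat\theta}(x)$. Otherwise we set $\tilde m(x)=\hat m(x\mid x,b)$. The calibration does not use the responses, and the only random matrices inverted are $2\times2$.

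### 2.2. Convergence Properties of the Skewed Estimator

#### 2.2.1. Regularity Conditions

**Assumption 1.** The pairs $(Y_i,X_i)$ are i.i.d., $X$ has a density $f$ on $\mathcal S$, and $EY^2<\infty$.

**Assumption 2.** The design point $x=x_n$ converges to some $x_0\in\mathcal S$. The functions $f$ and $\sigma^2$ are continuous at $x_0$, and $f(x_0)>0$.

**Assumption 3.** $V(x)/b\to\infty$ and $nh\to\infty$.

The condition $V(x)/b\to\infty$ is what FH call "interior $x$". It allows $x$ to approach an endpoint, and it implies $h\to0$. For a fixed interior point, Assumption 3 says that $b\to0$ and $nb^{1/2}\to\infty$. The moment condition in Assumption 1 controls distant observations, which matter because the kernels have full support.

For $r>0$, put $d=\lceil r\rceil-1$. We say that $m$ has *smoothness $r$* on an interval if $m^{(d)}$ is Hölder continuous of order $r-d$ there. The Hölder ball $\mathcal H(r)$ consists of the functions on $\mathcal S$ whose derivatives of orders $0,\dots,d$ are bounded by one and which satisfy $|m^{(d)}(u)-m^{(d)}(v)|\le|u-v|^{r-d}$.

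#### 2.2.2. Bias Approximation

**Theorem 1.**

*(i) For every $N\ge1$ there is a regular rule of order $2N+1$ with $N$ fits. It uses at most two distinct scales, and $\mu_{2N+1}(\kappa)\ne0$.*

*(ii) Let $\tilde m$ be built on any regular rule of order $q$, and let Assumptions 1–3 hold. Then, w.p.a.1, $\tilde m$ is a convex combination of fits that reproduces all polynomials of degree less than $q$, and $\hat\theta\to_p\theta^\circ$. If $m$ is $q$ times continuously differentiable near $x_0$, then*

$$\operatorname{Bias}\{\tilde m(x)\}=\Big\{\frac{\mu_q(\kappa)}{q!}\,m^{(q)}(x_0)+o_p(1)\Big\}\{V(x)b\}^{q/2}.$$

*If $m$ has smoothness $r\le q$ near $x_0$, then the bias is $O_p[\{V(x)b\}^{r/2}]$. This bound holds uniformly over $\mathcal H(r)$.*

Thus $N$ fits give bias $O_p(b^{N+1/2})$ when $m$ is smooth enough. Unlike the coefficient in Theorem 1 of FH, the leading bias coefficient does not involve $f$.

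**Remark 1.** The rule in part (i) comes from Gauss–Hermite quadrature. Let $z_1<\dots<z_N$ and $\omega_1,\dots,\omega_N$ be the quadrature nodes and weights for the law of $Z$. Let $a>0$ solve $1/a-a=z_N$. Take one wide fit $(\ell_N,s_N)=(a,1)$ and, for $k<N$,

$$\ell_k=a+z_k,\qquad s_k=0,\qquad \frac{w_k}{w_N}=\frac{a\,\omega_k(z_N-z_k)}{\ell_k^2},\tag{4}$$

with the weights summing to one. The proof shows that (4) solves $F=0$, and that the solution persists when the zero scales are replaced by any sufficiently small $\varepsilon>0$. For $N=1$ this is the unit shift of Choi and Hall (1998).

A small $\varepsilon$ may produce a large variance constant, so rules with moderate scales are also of interest. Proposition 1 gives an explicit one of order six. It has weights $(7/16,\,1/8,\,7/16)$, shifts $(-\sqrt2,\,0,\,\sqrt2)$ and smoothing parameters $(b,\,7b,\,b)$.

**Remark 2.** Theorem 1 does not cover points with $V(x)=O(b)$. The ordinary LL estimator already has bias $O(b^2)$ there (Chen, 2002). Some restriction is unavoidable. At $x=0$, a fit applied to $Y_i=X_i^2$ equals $(t_2^2-t_1t_3)/(t_0t_2-t_1^2)$, where $t_p=\sum_iX_i^pK_{y,b}(X_i)$. This is negative by the Cauchy–Schwarz inequality, so no convex combination of fits reproduces quadratics at the origin.

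#### 2.2.3. Variance Approximation

**Theorem 2.** *For any regular rule, under Assumptions 1–3,*

$$\operatorname{Var}\{\tilde m(x)\}=\frac{\sigma^2(x_0)\int\kappa^2+o_p(1)}{n\{V(x)b\}^{1/2}f(x_0)}.$$

The variance has the same order as that of a single fit, and calibration does not affect its leading term.

**Remark 3.** The constant $5/(4\sqrt\pi)$ in Theorem 2 of FH needs a correction, although the order stated there is right. By Lemma A.1(ii), the covariances between their fits are governed by

$$\int\kappa_{\ell,1}\kappa_{0,1}=\frac{e^{-\ell^2/4}(1+\ell^2/2)}{2\sqrt\pi},\qquad \int\kappa_{\ell,1}\kappa_{-\ell,1}=\frac{e^{-\ell^2}(1+3\ell^2/2+\ell^4)}{2\sqrt\pi}.$$

The exponential factors are absent from their calculation. For their limit estimator the constant becomes $(3+7/e)/(8\sqrt\pi)\approx0.393$, which agrees with the Gaussian value tabulated by Nishida (2017).

### 2.3. The Limits of Skewing

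Keep $f$ and $\sigma^2$ fixed, and define the maximal conditional risk of an estimator $\bar m$ by

$$\mathcal R_n(\bar m;r)=\sup_{m\in\mathcal H(r)}E\big[\{\bar m(x)-m(x)\}^2\mid\mathbf X\big].$$

The optimal rate for estimating $m(x)$ over $\mathcal H(r)$ is $n^{-r/(2r+1)}$, for example under Gaussian errors (Stone, 1980).

**Theorem 3.** *Let $x=x_0$ be a fixed interior point of $\mathcal S$. Let Assumptions 1 and 2 hold with $\sigma^2(x)>0$, and fix $N\ge1$.*

*(i) If $r\le2N+1$, the estimator built on the rule of Theorem 1(i) with $b\asymp n^{-2/(2r+1)}$ satisfies $\mathcal R_n(\tilde m;r)=O_p(n^{-2r/(2r+1)})$.*

*(ii) Let $r>2N+1$, and let $\bar m=\sum_{k=1}^Nw_k\hat m(x\mid y_k,b_k)$ be any sequence of convex combinations whose weights, centres $y_k\in\mathcal S$ and smoothing parameters $b_k>0$ are functions of $\mathbf X$. Then*

$$n^{2r/(2r+1)}\,\mathcal R_n(\bar m;r)\to_p\infty .$$

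Part (ii) places no restriction on the sizes of the shifts or the smoothing parameters. For $r>1$, exactly $\lceil(r-1)/2\rceil$ fits are therefore needed to attain the optimal rate.

The next result explains why skewing has so far stopped at $b^2$.

**Proposition 1.** *Let $x=x_0$ be a fixed interior point, and let Assumptions 1–3 hold. Fix $N$ and $L>1$, and consider convex combinations (1) with $|\ell_k|\le L$ and $1/L\le s_k\le L$.*

*(i) Let $1\le R<4+2\sqrt2$. There is $c>0$ such that, w.p.a.1, every combination with $\max_k s_k^2/\min_k s_k^2\le R$ has absolute bias at least $cb^2$ for $m(u)=(u-x)^2$ or for $m(u)=(u-x)^4$. In contrast, for each $R>4+2\sqrt2$ there is a regular rule of order six with three fits and $\max_k s_k^2/\min_k s_k^2=R$.*

*(ii) Use the gamma kernel, with $nb^3\to\infty$. Suppose that the weights, shifts and scales are nonrandom and do not depend on $f$. Then the bias for $m(u)=(u-x)^2$ fails to be $o_p(b^2)$ under at least one of the densities $f(u)=\tau e^{-\tau u}$, $\tau=1,2,3$.*

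### 2.4. An Extension: Efficient Skewing

For even $q\ge4$, let $K_q^*$ be the interior equivalent kernel of local polynomial regression of degree $q-1$ with Epanechnikov weights. Explicitly, $K_q^*(u)=(1-u^2)_+Q(u)$, where $Q$ is the even polynomial of degree $q-2$ for which $\mu_0(K_q^*)=1$ and $\mu_p(K_q^*)=0$ for $1\le p<q$. Epanechnikov weights are the asymptotically optimal choice for local polynomial regression in the interior (Fan et al., 1997).

**Theorem 4.** *For every even $q\ge4$ and every $\eta>0$, there is a regular rule of order $q$, with a number of fits depending on $q$ and $\eta$, such that*

$$\mu_q(\kappa)=\mu_q(K_q^*)\qquad\text{and}\qquad\int\kappa^2\le\int K_q^{*2}+\eta .$$

Consider the case $q=4$. The gamma and beta local cubic estimators have the limiting equivalent kernel $(3-u^2)\phi_1(u)/2$, by the moment limits in the proof of Lemma A.1. Its fourth moment is $-3$ and its variance constant is $27/(32\sqrt\pi)\approx0.476$.

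For $K_4^*(u)=\frac{15}{32}(1-u^2)_+(3-7u^2)$, these two numbers are $-1/21$ and $5/4$. Run the rule of Theorem 4 with $\sqrt{63}\,b$ in place of $b$. It then has the same leading bias as the local cubic estimator, and a variance constant arbitrarily close to $5/(4\cdot63^{1/4})\approx0.444$.

## 3. Conclusion

At interior points, a convex combination of $N$ gamma or beta LL fits can attain the optimal rate up to Hölder smoothness $2N+1$. With parameters chosen from the regressors, it cannot do so beyond that. Two fits already improve on the rate $n^{-4/9}$ under the smoothness assumed by FH. These results are asymptotic and conditional on the design. We have not studied finite-sample performance or the data-driven choice of $b$.

## A. Appendix

### A.1. Useful Lemmas

Write $\hat m(x\mid x+\ell h,s^2b)=\sum_iW_i(\ell,s)Y_i$.

**Lemma A.1.** *Under Assumptions 1–3, the following hold uniformly for $(\ell,s)$ and $(\ell',s')$ in any compact subset of $\mathbb R\times(0,\infty)$.*

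*(i) For each $p$, $\hat P_p\to_pP_p$ and $\partial_\ell\hat P_p\to_p\partial_\ell P_p$.*

*(ii) $nhf(x_0)\sum_iW_i(\ell,s)W_i(\ell',s')\to_p\int\kappa_{\ell,s}\kappa_{\ell',s'}$.*

*(iii) For all $r,t\ge0$ and every neighbourhood $\mathcal N$ of $x_0$, we have $\max_i|W_i|=O_p\{(nh)^{-1}\}$, $\sum_i|W_i||U_i|^r=O_p(1)$, and*

$$\sum_{X_i\notin\mathcal N}|W_i|\{|U_i|^r+|m(X_i)|+\sigma^2(X_i)\}=o_p(h^t).$$

*Proof.* Put $\delta=h/V(x)=\{b/V(x)\}^{1/2}$, which tends to zero. The point $x+hu$ is interior to $\mathcal S$ whenever $|u|<1/\delta$. Let $\rho_n(u)=V(x+hu)/V(x)$. Since $|V'|\le1$, we have $|\rho_n(u)-1|\le\delta|u|$.

Both kernels satisfy $\partial_u\log K_{y,b}(u)=(y-u)/\{bV(u)\}$. Hence, when $x+hu$ is interior to $\mathcal S$,

$$\bar K_n(u;\ell,s):=\frac{K_{x+\ell h,s^2b}(x+hu)}{K_{x+\ell h,s^2b}(x)}=\exp\Big\{\frac1{s^2}\int_0^u\frac{\ell-v}{\rho_n(v)}\,dv\Big\}.$$

Set $\bar K_n=0$ elsewhere. The function $\bar K_n$ and its $\ell$-derivative converge, uniformly on compact sets, to $\phi_s(u-\ell)/\phi_s(\ell)$ and its $\ell$-derivative.

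If $\delta\le1$ and $|v|\ge\max(2|\ell|,1)$, the integrand has the sign of $-v$ and modulus at least $|v|/\{2(1+\delta|v|)\}\ge1/4$. Thus $\bar K_n\le Ce^{-c|u|}$ for large $n$. The inequality $|t|\le e^t+e^{-t}$ gives

$$|\partial_\ell\bar K_n(u;\ell,s)|\le\bar K_n(u;\ell+1,s)+\bar K_n(u;\ell-1,s),$$

so the derivative obeys a bound of the same form.

Write $\langle g\rangle_n=\{nhf(x_0)\}^{-1}\sum_ig(U_i)$. By Chebyshev's inequality, $\langle\mathbf 1_I\rangle_n\to_p|I|$ for every bounded interval $I$. The density $f$ is bounded on some neighbourhood of $x_0$, and outside any neighbourhood we have $|U_i|\ge c'/h$ for large $n$. Therefore, for every $c>0$ and $A\ge0$,

$$\limsup_nE\big\langle e^{-c|u|}\mathbf 1\{|u|\ge A\}\big\rangle_n\le Ce^{-cA},$$

where $C$ does not depend on $A$.

Now consider functions $g_n(u;\vartheta)$, with $\vartheta$ in a compact set. Suppose that they are bounded by $Ce^{-c|u|}$ and converge uniformly on compact sets to a jointly continuous $g$. Truncating at $|u|=A$ and approximating $g$ by step functions shows that $\sup_\vartheta|\langle g_n\rangle_n-\int g|\to_p0$.

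In particular, $S_p:=\langle u^p\bar K_n\rangle_n$ converges uniformly to $ET^p/\phi_s(\ell)$, and so do the $\ell$-derivatives. The least squares formulas are

$$W_i=\frac{\bar K_n(U_i)}{nhf(x_0)}\cdot\frac{S_2-S_1U_i}{S_0S_2-S_1^2},\qquad \hat P_p=\frac{S_2S_p-S_1S_{p+1}}{S_0S_2-S_1^2}.$$

The denominator converges to $s^2/\phi_s(\ell)^2$, which is bounded away from zero. This proves (i). Applying the same convergence to $u^p\bar K_n(u;\ell,s)\bar K_n(u;\ell',s')$ for $p\le2$ proves (ii).

Finally, $|W_i|\le O_p(1)(nh)^{-1}e^{-c|U_i|}$ uniformly in $i$, for a smaller $c$. This gives the first two claims of (iii). It also bounds the last sum by $O_p(1)$ times a variable with expectation $O(h^{-1}e^{-c''/h})$, because $E\{|m(X)|+\sigma^2(X)\}<\infty$. □

The next lemma adapts an argument of Avendaño (2009, Proposition 2.4). Kalai et al. (2010) use a related count for Gaussian mixtures.

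**Lemma A.2.** *Let $L_1,\dots,L_N$ be affine functions, and let $\alpha_k$ be nonnegative integers. Each of the following functions has at most $2N-1$ sign changes:*

*(a) $\sum_kL_k(u)u^{\alpha_k}(1-u)^{\beta_k}$ on $(0,1)$, for integers $\beta_k$;*

*(b) $\sum_kL_k(u)u^{\alpha_k}e^{-\beta_ku}$ on $(0,\infty)$, for real $\beta_k$.*

*Proof.* First consider $G(t)=\sum_kL_k(t)t^{\alpha_k}(1+t)^{\gamma_k}$ for $t>0$, with integers $\gamma_1\ge\dots\ge\gamma_N$. Define

$$G_1=L_1t^{\alpha_1},\qquad G_k=(1+t)^{\gamma_{k-1}-\gamma_k}G_{k-1}+L_kt^{\alpha_k}.$$

Then $G=(1+t)^{\gamma_N}G_N$. We count the sign variations in the coefficient sequences of these polynomials.

Multiplication by $1+t$ does not increase the count. It amounts to inserting the sum of each adjacent pair between that pair, which creates no variation, and then deleting the old inner entries.

Adding $L_kt^{\alpha_k}$ changes two adjacent coefficients, and this increases the count by at most two. To see this, delete the two entries and insert their new values. Between nonzero entries of equal sign, they produce zero or two variations. Between entries of opposite sign, they produce at most three where there was one. At an end, they produce at most two.

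Hence $G_N$ has at most $2N-1$ variations, and Descartes' rule gives the same bound for the sign changes of $G$.

For (a), substitute $u=t/(1+t)$. For (b), use $t=u/M$ and $e^{-\beta u}=\lim_{M\to\infty}(1+u/M)^{-\lfloor M\beta\rfloor}$, and note that a bound on the number of sign changes survives pointwise limits. □

### A.2. Proof of Theorem 1

We use standard facts about Gauss–Hermite quadrature (Szegő, 1975). The nodes $z_k$ are the zeros of the monic Hermite polynomial $He_N$, and the weights $\omega_k$ are positive. The formula $Eg(Z)=\sum_k\omega_kg(z_k)$ is exact for $\deg g\le2N-1$. For a monic $g$ of degree $2N$, the left side exceeds the right by $N!$.

**Step 1: (4) solves $F=0$ with $q=2N+1$.** We first check that $\ell_k\ne0$. Let $N\ge2$. The coefficients of $He_N$ give $\sum_kz_k^2=N(N-1)$. They also show that $\sum_{z_k>0}z_k^{-2}$ equals $N/2$ for even $N$ and $(N-1)/6$ for odd $N$. The smallest positive zero $z_+$ therefore satisfies

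$$z_+^{-2}\le N/2\le N-1\le z_N^2 .$$

Since $1/a=a+z_N>z_N$, we obtain $0<a<z_+$. The zeros are symmetric about the origin, so $a+z_k\ne0$. The weights in (4) are thus well defined and positive.

Let $T=a+Z$, and let $g$ be a polynomial of degree at most $2N-2$. Because $1-a(a+z_k)=a(z_N-z_k)$, quadrature gives

$$w_NE\{(1-aT)g(T)\}=w_N\sum_{k<N}a\omega_k(z_N-z_k)g(\ell_k)=\sum_{k<N}w_k\ell_k^2g(\ell_k).$$

Take $g(u)=u^{p-2}$ and use (2). This shows that $\sum_kw_kP_p(\ell_k,s_k)=0$ for $2\le p\le2N$. Taking $g(u)=u^{2N-1}$ and using the quadrature error gives

$$\sum_kw_kP_{2N+1}(\ell_k,s_k)=-2N\,N!\,a\,w_N\ne0.\tag{5}$$

**Step 2: the Jacobian at (4) is nonsingular.** The matrix is $2N\times2N$. Let $(c_0,c_2,\dots,c_{2N})$ be a left null vector, and put

$$g(u)=\sum_{p=2}^{2N}(p-1)c_pu^{p-2},\qquad \Psi(\ell,s)=\sum_{p=2}^{2N}c_pP_p(\ell,s).$$

By (2), $\Psi(\ell,s)=E\{(s^2-\ell T)g(T)\}$ with $T=\ell+sZ$. The columns for $w_k$ and $\ell_k$ give

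$$c_0+\Psi(\ell_k,s_k)=0,\qquad \partial_\ell\Psi(\ell_k,s_k)=0,\qquad k=1,\dots,N.$$

Averaging the first set of equations with weights $w_k$ gives $c_0=0$. Since $\Psi(\ell,0)=-\ell^2g(\ell)$ and $\ell_k\ne0$, the polynomial $g$ has double zeros at $\ell_1,\dots,\ell_{N-1}$.

Apply quadrature once more, with $T=a+Z$. Only the last node, $a+z_N=1/a$, contributes, so

$$0=\partial_\ell\Psi(a,1)=E\{(1-aT)g'(T)-(a+T)g(T)\}=-\omega_N(a+1/a)\,g(1/a).$$

Thus $g$ has $2N-1$ zeros counted with multiplicity, while $\deg g\le2N-2$. Hence $g=0$, and the Jacobian is nonsingular.

Now replace $s_1,\dots,s_{N-1}$ by $\varepsilon$. The map $F$ is polynomial in $(\theta,\varepsilon)$. For small $\varepsilon>0$, the implicit function theorem gives a nearby solution of $F=0$. Positivity of the weights, nonsingularity and the nonvanishing in (5) persist by continuity. This proves part (i).

**Step 3: calibration.** Take any regular rule, and write $\theta=\theta^\circ+J^+\xi$. Then (3) is the iteration, started at $\xi=0$, of

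$$\hat\Phi(\xi)=\xi-\hat F(\theta^\circ+J^+\xi).$$

The corresponding map $\Phi$ built from $F$ satisfies $\Phi(0)=0$ and $D\Phi(0)=I-JJ^+=0$. Choose a closed ball about zero, of radius $\varrho$, on which all weights are positive and $\|D\Phi\|\le1/4$.

By Lemma A.1(i), w.p.a.1, $\|D\hat\Phi\|\le1/2$ on this ball and $|\hat\Phi(0)|\le\varrho/2$. On that event, $\hat\Phi$ is a contraction of the ball into itself. The iterates converge geometrically to a point $\hat\xi$ with $\hat F(\hat\theta)=0$ and $|\hat\xi|\le2|\hat F(\theta^\circ)|=o_p(1)$. The shifts are bounded, so all centres are interior to $\mathcal S$ for large $n$.

**Step 4: bias.** Put $\tilde W_i=\sum_k\hat w_kW_i(\hat\ell_k,s_k)$. These weights depend only on $\mathbf X$. They satisfy Lemma A.1(iii), and w.p.a.1 they reproduce polynomials of degree less than $q$.

Suppose that $m$ is $q$ times continuously differentiable near $x_0$. Write

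$$m(u)=\Pi(u)+\frac{m^{(q)}(x_0)}{q!}(u-x)^q+e(u),$$

where $\Pi$ is the Taylor polynomial of degree $q-1$ at $x$. Given $\eta>0$, there is a neighbourhood $\mathcal N$ of $x_0$ on which $|e(u)|\le\eta|u-x|^q$ for large $n$. Outside $\mathcal N$, we have $|e(u)|\le|m(u)|+C|u-x|^q$. Lemma A.1(iii) therefore gives $\sum_i\tilde W_ie(X_i)=o_p(h^q)$.

Also, $\sum_i\tilde W_i\Pi(X_i)=m(x)$ w.p.a.1. By Lemma A.1(i) and Step 3, $\sum_i\tilde W_iU_i^q\to_p\mu_q(\kappa)$. This proves the expansion.

Under smoothness $r\le q$, use instead the Taylor polynomial of degree $\lceil r\rceil-1\le q-1$. Its remainder is at most $C|u-x|^r$ near $x_0$, and Lemma A.1(iii) gives the bound $O_p(h^r)$. For $m\in\mathcal H(r)$, the remainder is at most $|u-x|^r$ on all of $\mathcal S$. The absolute bias is then at most $h^r\sum_i|\tilde W_i||U_i|^r$, which does not depend on $m$. □

### A.3. Proof of Theorem 2

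W.p.a.1, the variance equals $\sum_i\tilde W_i^2\sigma^2(X_i)$. Lemma A.1(ii) and $\hat\theta\to_p\theta^\circ$ give $nhf(x_0)\sum_i\tilde W_i^2\to_p\int\kappa^2$. By Lemma A.1(iii), the observations outside any neighbourhood of $x_0$ contribute $o_p\{(nh)^{-1}\}$ to both sums. The result follows from the continuity of $\sigma^2$ at $x_0$. □

### A.4. Proof of Theorem 3

Theorems 1 and 2 give $\mathcal R_n(\tilde m;r)=O_p\{h^{2r}+(nh)^{-1}\}$, which proves (i).

For (ii), put $h_*=n^{-1/(2r+1)}$, so that $h_*^{2r}=(nh_*)^{-1}$. Fix $M>0$. Let $C_1=M\{12f(x)/\sigma^2(x)\}^{1/2}$, and choose $\gamma\in(0,1]$ with $2NC_1(2\gamma)^{1/2}\le1/4$. Let $A\ge1$ be a constant to be chosen, and put

$$H=Ah_*,\qquad v_i=(X_i-x)/H.$$

Let $E_n$ be the event that the $X_i$ are distinct and interior to $\mathcal S$, and that every interval $I\subset[x-2H,x+2H]$ with $|I|\ge\gamma h_*$ contains at most $6f(x)n|I|$ of them. To see that $P(E_n)\to1$, cover the window by a fixed number of adjacent cells of length $\gamma h_*$. W.p.a.1, each cell contains at most $2f(x)n\gamma h_*$ points, and $I$ meets at most $3|I|/(\gamma h_*)$ cells.

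It suffices to show that, for suitable $A$ and all large $n$, the inequality $\mathcal R_n(\bar m;r)\le M^2h_*^{2r}$ is impossible on $E_n$. Suppose that it holds. Let $W_{ki}$ be the weights of the $k$th fit, and put $W_i=\sum_kw_kW_{ki}$.

**Step 1: consequences of a small risk.** For large $n$, the bound on the variance gives $\sum_{|v_i|\le2}W_i^2\le2M^2/\{\sigma^2(x)nh_*\}$. By the Cauchy–Schwarz inequality, every interval $I$ as above satisfies

$$\sum_{X_i\in I}|W_i|\le C_1(|I|/h_*)^{1/2}.\tag{6}$$

Let $\psi\ne0$ be smooth and supported in $[-1,1]$, and put $\|\psi\|=\max_{0\le p\le\lceil r\rceil}\sup|\psi^{(p)}|$. For $H\le1$, the function $H^r\psi\{(u-x)/H\}/(2\|\psi\|)$ belongs to $\mathcal H(r)$. The bound on the bias therefore gives

$$\Big|\sum_iW_i\psi(v_i)-\psi(0)\Big|\le2M\|\psi\|A^{-r}.\tag{7}$$

Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Apply (7) to $\psi(v)=\chi(2v)$. For $A$ large enough, this yields

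$$\sum_{|v_i|\le1/2}|W_i|\ge\tfrac12.\tag{8}$$

**Step 2: convexity limits cancellation between fits.** The least squares formula gives $W_{ki}=K_{y_k,b_k}(X_i)(\alpha_k-\beta_kv_i)$ with $\alpha_k>0$, and $\sum_iW_{ki}v_i=0$. For $t\ge0$, put

$$G_k(t)=\sum_{0<v_i\le t}W_{ki}v_i.$$

If $\beta_k\le0$, then $G_k$ is nondecreasing. If $\beta_k>0$, then $G_k$ first rises and then falls, ending at the value $-\sum_{v_i<0}W_{ki}v_i\ge0$. In both cases $G_k\ge0$, and its total variation on $[0,1]$ is at most $2\max_{[0,1]}G_k$.

The weights $w_k$ are nonnegative. Hence (6) gives, for $t\le1$,

$$w_kG_k(t)\le\sum_jw_jG_j(t)=\sum_{0<v_i\le t}W_iv_i\le C_1(2A)^{1/2}.$$

The same argument applies to the left of $x$. Therefore

$$\sum_kw_k\sum_{|v_i|\le1}|W_{ki}v_i|\le4NC_1(2A)^{1/2}.\tag{9}$$

**Step 3: rounding the exponents.** Multiply the $k$th kernel by $(u/x)^{e_k}$, where $e_k\in[0,1)$ makes the exponent of $u$ an integer. For the beta kernel, also multiply by $\{(1-u)/(1-x)\}^{e_k'}$, where $e_k'\in[0,1)$ does the same for $1-u$. Call the total factor $\pi_k(u)$.

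For large $n$ and $|v_i|\le1$, we have $|\pi_k(X_i)-1|\le C_2H|v_i|$, where $C_2$ depends only on $x$. Put $W_i'=\sum_kw_k\pi_k(X_i)W_{ki}$. By (9),

$$\sum_{|v_i|\le1}|W_i'-W_i|\le4NC_1C_2(2A)^{1/2}H=o(1).\tag{10}$$

Moreover, $W_i'=g(X_i)$ for an analytic function $g$ of the form in Lemma A.2. Thus $g$ has at most $2N-1$ sign changes.

**Step 4: contradiction.** Choose a polynomial $P(v)=\pm\prod_j(v-\zeta_j)$, with at most $2N-1$ roots $\zeta_j\in[-1,1]$, such that $P(v)g(x+Hv)\ge0$ on $[-1,1]$. Put $\psi(v)=v^2P(v)\chi(v)$. Then $\|\psi\|$ is bounded by a constant depending only on $N$, $r$ and $\chi$, and every $W_i'\psi(v_i)$ is nonnegative. By (10) and (7),

$$\sum_i|W_i||\psi(v_i)|\le\sum_iW_i\psi(v_i)+o(1)\le C_3A^{-r}+o(1),$$

where $C_3$ does not depend on $A$, and the $o(1)$ terms are nonrandom.

Discard the indices for which $v_i$ lies within $\gamma/A$ of zero or of some $\zeta_j$. The corresponding $X_i$ lie in at most $2N$ intervals of length $2\gamma h_*$. By (6) and the choice of $\gamma$, their total absolute weight is at most $1/4$.

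By (8), the remaining indices with $|v_i|\le1/2$ have total absolute weight at least $1/4$. Each of them satisfies $|\psi(v_i)|\ge(\gamma/A)^{2N+1}$. Consequently

$$\tfrac14(\gamma/A)^{2N+1}\le C_3A^{-r}+o(1).$$

Since $r>2N+1$, this fails when $A$ is fixed large enough and $n\to\infty$. As $M$ was arbitrary, (ii) follows. □

### A.5. Proof of Proposition 1

(i) Choose $\alpha$ with $\max(R,2)<\alpha<4+2\sqrt2$. Put $v_0=\min_ks_k^2$, $v=s^2/v_0$ and $t=\ell^2/v_0$. Then

$$\alpha v_0P_2-P_4/3=v_0^2\{\alpha(v-t)-v^2+2tv+t^2\}.$$

The expression in braces is concave in $v$. At $v=\alpha$ it equals $t^2+\alpha t\ge0$. At $v=1$ it equals $t^2-(\alpha-2)t+\alpha-1$, which has a positive minimum because its discriminant $\alpha^2-8\alpha+8$ is negative. The expression is therefore bounded away from zero for $1\le v\le R$.

By Lemma A.1(i), w.p.a.1, all the combinations in question satisfy

$$\alpha v_0\sum_kw_k\hat P_2(\ell_k,s_k)-\tfrac13\sum_kw_k\hat P_4(\ell_k,s_k)\ge c'>0 .$$

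The two biases equal the two sums multiplied by $h^2$ and $h^4$, respectively. This proves the lower bound.

For the converse, let $1<t<1+\sqrt2$ and $R=(t^2+2t-1)/(t-1)$. As $t$ varies, $R$ takes every value above $4+2\sqrt2$. Use shifts $(-\sqrt t,0,\sqrt t)$, squared scales $(1,R,1)$ and weights proportional to $(R/2,\,t-1,\,R/2)$. Substitution in $P_2,\dots,P_5$ shows that $F=0$ for $q=6$.

As in Step 2 of Section A.2, a left null vector of $J$ has $c_0=0$, and it gives a function $\Psi=\sum_{p=2}^5c_pP_p$ that vanishes with its $\ell$-derivative at all three fits. By symmetry, the odd and even parts of $\Psi(\cdot,1)$ each have a double zero at $\sqrt t$.

The odd part is $-\ell^3\{2c_3+4c_5(\ell^2+5)\}$, so $c_3=c_5=0$. The central fit gives $c_2=-3Rc_4$, and the derivative of the even part then gives $c_4(R-2-2t)=0$. Since $R-2-2t=\{2-(t-1)^2\}/(t-1)>0$, the null vector is zero and the rule is regular. The choice $t=2$ is the example in Remark 1.

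(ii) For nonrandom parameters, the moments $S_p$ in Lemma A.1 differ from their means by $O_p\{(nh)^{-1/2}\}$. The bias $h^2\hat P_2$ of each fit therefore differs from its population version $B(\tau)$ by $O_p\{h^2(nh)^{-1/2}\}$. This is $o_p(b^2)$ because $nb^3\to\infty$.

The product of the kernel and $\tau e^{-\tau u}$ is proportional to a gamma density with shape $\alpha$ and scale $\zeta$, where

$$\alpha=1+\frac{x+\ell h}{s^2b},\qquad \frac1\zeta=\tau+\frac1{s^2b}.$$

Under this law, the residual of $(u-x)^2$ from its least squares line is the monic orthogonal polynomial $u^2-2(\alpha+1)\zeta u+\alpha(\alpha+1)\zeta^2$. Hence

$$B(\tau)=-x^2+2(\alpha+1)\zeta x-\alpha(\alpha+1)\zeta^2 .$$

Since $d\zeta/d\tau=-\zeta^2$, we obtain, uniformly for $\tau\in[1,3]$ and the permitted $(\ell,s)$,

$$B''(\tau)=4(\alpha+1)\zeta^3x-6\alpha(\alpha+1)\zeta^4=-2s^4x^2b^2\{1+o(1)\}.$$

The second difference of the combined population bias at $\tau=1,2,3$ is therefore at most $-x^2b^2/L^4$ for large $n$. The three biases cannot all be $o(b^2)$. □

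### A.6. Proof of Theorem 4

Write $K^*=K_q^*$ and $D(u)=\int_u^\infty vK^*(v)\,dv$.

**Step 1: $D$ has a strict maximum at zero.** The function $D$ is even and vanishes outside $[-1,1]$. On that interval it equals $(1-u^2)^2G(u)$, where $G$ is a polynomial of degree at most $q-2$. Integration by parts gives

$$\int u^pD(u)\,du=\frac{\mu_{p+2}(K^*)}{p+1}=0,\qquad 0\le p\le q-3 .$$

Hence $G$ is a multiple of the Gegenbauer polynomial $C_{q-2}^{(5/2)}$, and it solves $(1-u^2)G''-6uG'+(q-2)(q+3)G=0$. Substituting, we find that on $(-1,1)$

$$(1-u^2)D''+2uD'+\Lambda D=0,\qquad \Lambda=(q-1)(q+2).$$

We have $K^*(0)=Q(0)=\int QK^*>0$ and $D''(0)=-K^*(0)$. Thus $D(0)=K^*(0)/\Lambda>0$.

We now use Sonin's classical argument (Szegő, 1975, Chapter VII). The function $D^2+(1-u^2)D'^2/\Lambda$ has derivative $-6uD'^2/\Lambda$, so it is strictly decreasing on $[0,1]$. It follows that $D(u)<D(0)$ for $u\ne0$. Since also $D''(0)<0$, the ratio $\{D(0)-D(u)\}/u^2$ is bounded below by a positive constant on $[-1,1]$.

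**Step 2: approximation of $K^*$ by convex combinations.** For $\tau>0$, define

$$\nu(u)=\frac{D(0)e^{-u^2/(2\tau^2)}-D(u)}{u^2},\qquad w_0=\frac{\sqrt{2\pi}\,D(0)}{\tau}.$$

By Step 1 and $1-e^{-t}\le t$, we can fix $\tau$ so large that $\nu\ge0$. The function $\nu$ is continuously differentiable and has Gaussian tails. Differentiation gives

$$\nu+(u\nu)'=(u^2\nu)'/u=K^*-w_0\phi_\tau ,$$

and integration then gives $\int\nu=1-w_0$. Because $\kappa_{\ell,s}(u)=\phi_s(u-\ell)+\ell\phi_s'(u-\ell)$, we have

$$w_0\kappa_{0,\tau}+\int\kappa_{\ell,s}\,\nu(\ell)\,d\ell=w_0\phi_\tau+\phi_s*(K^*-w_0\phi_\tau).$$

As $s\to0$, the right side converges to $K^*$ in the norm $\|g\|_2+\int(1+|u|^q)|g(u)|\,du$. For fixed $s$, the integral on the left is a limit of Riemann sums in that norm. Thus $K^*$ is a limit, in that norm, of finite convex combinations of the kernels $\kappa_{\ell,s}$.

**Step 3: exact moments and regularity.** Put $\mathbf P=(P_2,\dots,P_q)$. We claim that the convex hull of $\{\mathbf P(\ell,s):s>0\}$ is all of $\mathbb R^{q-1}$. Otherwise some nontrivial combination $\sum_pc_pP_p$ is bounded above. Each $P_p$ takes both signs for $s>0$, because $P_p(\ell,0)=-(p-1)\ell^p$ and $P_p(0,1)>0$ for even $p$. So the highest-degree term is positive at some $(\ell,s)$. By homogeneity, the combination tends to infinity along the ray through that point, which is a contradiction.

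Write $\boldsymbol\mu(g)=(\mu_2(g),\dots,\mu_q(g))$. Fix finitely many pairs $(\ell_k,s_k)$ such that the convex hull of the points $\mathbf P(\ell_k,s_k)$ contains $\boldsymbol\mu(K^*)$ in its interior. Given $t\in(0,1)$, use Step 2 to choose a finite convex combination $\kappa_1$ with $\|\kappa_1-K^*\|_2\le t$ for which

$$\boldsymbol\mu(K^*)+\frac{1-t}{t}\{\boldsymbol\mu(K^*)-\boldsymbol\mu(\kappa_1)\}$$

lies in that interior. This vector equals $\boldsymbol\mu(\kappa_2)$ for a combination $\kappa_2$ of the fixed kernels with strictly positive weights summing to one.

The kernel $\kappa=(1-t)\kappa_1+t\kappa_2$ satisfies $\boldsymbol\mu(\kappa)=\boldsymbol\mu(K^*)$ and $\|\kappa-K^*\|_2=O(t)$. The fixed points $\mathbf P(\ell_k,s_k)$ span $\mathbb R^{q-1}$ affinely, so the columns of $J$ corresponding to their weights have rank $q-1$. The rule is therefore regular. Taking $t$ small completes the proof. □

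## References

Avendaño, M., 2009. The number of roots of a lacunary bivariate polynomial on a line. Journal of Symbolic Computation 44, 1280–1284. Numbering as in arXiv:math/0702891.

Chang, F., Braun, W.J., 2026. Bias reduction for local polynomial derivative estimation. arXiv:2608.13672.

Chen, S.X., 1999. Beta kernel estimators for density functions. Computational Statistics & Data Analysis 31, 131–145.

Chen, S.X., 2000. Probability density function estimation using gamma kernels. Annals of the Institute of Statistical Mathematics 52, 471–480.

Chen, S.X., 2002. Local linear smoothers using asymmetric kernels. Annals of the Institute of Statistical Mathematics 54, 312–323.

Cheng, M.-Y., Huang, T., Liu, P., Peng, H., 2018. Bias reduction for nonparametric and semiparametric regression models. Statistica Sinica 28, 2749–2770.

Choi, E., Hall, P., 1998. On bias reduction in local linear smoothing. Biometrika 85, 333–345.

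Choi, E., Hall, P., Rousson, V., 2000. Data sharpening methods for bias reduction in nonparametric regression. Annals of Statistics 28, 1339–1355.

Fan, J., Gasser, T., Gijbels, I., Brockmann, M., Engel, J., 1997. Local polynomial regression: Optimal kernels and asymptotic minimax efficiency. Annals of the Institute of Statistical Mathematics 49, 79–99.

Funke, B., Hirukawa, M., 2021. Bias correction for local linear regression estimation using asymmetric kernels via the skewing method. Econometrics and Statistics 20, 109–130.

He, H., Huang, L.-S., 2009. Double-smoothing for bias reduction in local linear regression. Journal of Statistical Planning and Inference 139, 1056–1072.

Kalai, A.T., Moitra, A., Valiant, G., 2010. Efficiently learning mixtures of two Gaussians. Proceedings of the 42nd ACM Symposium on Theory of Computing, 553–562.

Nishida, K., 2017. Skewing methods for variance-stabilizing local linear regression estimation. arXiv:1704.04356.

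Ruppert, D., Wand, M.P., 1994. Multivariate locally weighted least squares regression. Annals of Statistics 22, 1346–1370.

Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. Annals of Statistics 8, 1348–1360.

Szegő, G., 1975. Orthogonal Polynomials, 4th edition. American Mathematical Society, Providence.
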